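# THE COST OF A VANISHING NORMAL STEP: SHARP ITERATION BOUNDS FOR A LINE SEARCH SQP METHOD WITH BOUNDED HESSIAN APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Curtis, Nocedal, and Wächter copes with rank deficiency in the Jacobian $A$ of the constraints $c(x)=0$ by confining its normal step to a ball of radius $\omega\|A^Tc\|$. We determine its worst-case complexity in unrestricted dimension, for bounded functions with bounded Lipschitz first derivatives and for bounded Hessian approximations. With exact linear solves, it takes $\Theta(\varepsilon_P^{-3}+\varepsilon_D^{-6})$ primal steps to reduce $\|A^Tc\|$ to $\varepsilon_P$ and the dual residual to $\varepsilon_D$. The upper bound does not assume a bounded penalty parameter. The lower bound is a property of the search direction alone. It holds for every choice of bounded steplengths when the Hessian approximations are diagonal and uniformly positive definite. Its first term also holds for nondiagonal approximations, if the method is deterministic and uses local information. We extend these results to other radius rules that vanish with $\|A^Tc\|$. With inexact solves, the upper bound persists if one additional inner product is controlled. Without this safeguard, the dual residual can stay at or above one forever.

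**Key words.** constrained optimization, sequential quadratic programming, rank-deficient Jacobians, worst-case complexity, lower bounds, inexact linear system solvers

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55, 90C60

## 1. Introduction.

Many algorithms for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^t$, split the search direction into a normal step, which reduces linearized infeasibility, and a tangential step, which reduces a model of the objective [11]. Let $g$ be the gradient of $f$ and $A$ the Jacobian of $c$. Curtis, Nocedal, and Wächter [7] made this decomposition work in a matrix-free line search method, called TRINS, with no assumption on the rank of $A$. Their device is to limit the length of the normal step to $\omega\|A^Tc\|$. In terms of

$$s_k\triangleq\|A_k^Tc_k\|\quad\text{and}\quad e_k\triangleq\|g_k+A_k^T\lambda_{k+1}\|,$$

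they prove that $s_k\to0$, and that $e_k\to0$ if the penalty parameter remains bounded [7, Theorem 3.3]. The same radius has since been adopted in stochastic and noise-aware methods [2, 3, 12].

In this paper we ask how fast these limits are approached, and what remains of the second when nothing is assumed about the penalty parameter. There is reason to expect that $O(\varepsilon^{-2})$ iterations give $s_k\le\varepsilon$. This is the rate of steepest descent on $\frac12\|c\|^2$, the normal step achieves a fraction of the Cauchy decrease for that function, and an exact tangential step does not alter the linearized constraints.

We show that this expectation is wrong. For bounded functions with bounded Lipschitz first derivatives, bounded Hessian approximations, and exact linear solves, the worst-case number of primal steps needed to obtain $s_k\le\varepsilon_P$ and $e_k\le\varepsilon_D$ is

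$$\Theta\big(\varepsilon_P^{-3}+\varepsilon_D^{-6}\big). \tag{1.2}$$

If the radius is changed to $\omega s_k^p$, with $p\ge1$ (or any $p>0$ for a single constraint), it becomes

$$\Theta\big(\varepsilon_P^{-2-p}+\varepsilon_D^{-2-4/p}\big). \tag{1.3}$$

The hard problems are feasible and have one constraint. Their dimension grows as the tolerances decrease.

The lower bounds make no reference to a penalty function. For uniformly positive definite diagonal Hessian approximations, one problem defeats all bounded steplength sequences, even those chosen with full knowledge of $f$ and $c$. The term in $\varepsilon_P$ also holds for nondiagonal approximations, provided that the method is deterministic and local in the sense of §2. In these settings, no filter, nonmonotone rule, or exact line search can improve the exponents.

The mechanism is as follows. Suppose that $c$ decreases with slope $\delta$ along a coordinate in which $f$ increases, and add to $c$ a function of the other variables whose gradient has norm $\nu\ll\delta$. This tilts the null space of $A$ by an angle of about $\nu/\delta$. The tangential step then moves backward along the first coordinate by about $(\nu/\delta)^2$, which cancels a normal step of length $\omega\delta$ once $\nu^2$ is of order $\delta^3$. A steplength applied to the sum of the two steps cannot undo this cancellation, and a bounded smooth function can keep its gradient above $\nu$ for about $\nu^{-2}$ iterations.

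An $O(\varepsilon^{-2})$ bound for line search SQP is known when the Jacobians have uniformly full rank [8], and bounds without constraint qualifications are given in [9] for a different subproblem. Three recent works are closer to ours.

- O'Neill and Tang [12] use the radius of [7] and obtain $O(\varepsilon_P^{-2})$ with no rank assumption. They multiply the tangential step by a second steplength that tends to zero with the tolerance. Our lower bound shows that some such change to the direction is necessary. They bound the dual residual only when the penalty parameter is bounded.
- Berahas, Shi, and Zhou [3, Remark 3.41] state an $O(\varepsilon_P^{-2})$ estimate for a method with one steplength. With no noise, identity Hessians, and exact solves, its directions are among those treated here. Such an estimate therefore cannot hold uniformly over our problem class without further hypotheses.
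- Cao, Jiang, Yazdandoost Hamedani, and Mokhtari [4] obtain the exponents in (1.3), for $p\ge1$, as upper bounds for a gradient method for simple bilevel problems. Their setting corresponds to one constraint, with parameters fixed in advance from the iteration budget. Our upper bound concerns the adaptive, inexact method of [7] with any number of constraints.

We know of no earlier lower bound of the form (1.2) or (1.3) for these directions. Our construction uses a variant of the chain function of Carmon, Duchi, Hinder, and Sidford [5] and the rotation argument of [5, 10]. In locating a difficulty in the direction rather than in the merit function, it is in the spirit of Wächter and Biegler [13].

We describe the methods in §2 and prove the lower and upper bounds in §3. In §4 we show that the dual bound can fail for inexact steps, and §5 contains final remarks.

*Notation.* Norms are Euclidean. Subscripts index iterations, and superscripts index the components of a vector. The orthogonal projector onto the null space of $A_k$ is $P_k$, so that $\|P_kg_k\|=\min_\lambda\|g_k+A_k^T\lambda\|\le e_k$. We write $\ell_k(d)\triangleq\|c_k\|-\|c_k+A_kd\|$.

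## 2. A Class of Composite-Step Methods.

We first recall Algorithm TRINS, allowing a general radius. A *radius rule* is a nondecreasing function $R:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and tends to zero at zero. The choice in [7] is $R(s)=\omega s$. Our bounds are expressed through

$$N(\varepsilon)\triangleq\frac1{\varepsilon^2R(\varepsilon)}.$$

The parameters are $\gamma\in(0,1]$, $\kappa,\xi,\tau,\eta\in(0,1)$, and $\theta,\psi,\zeta,\beta,\xi_b,\delta_\pi,\pi_{-1}>0$. Here $\xi$ and $\xi_b$ are the constants $\epsilon$ and $\epsilon_b$ of [7], and $\kappa$ is the larger of its two residual factors.

**Normal step condition.** *The step $v_k\in\operatorname{range}(A_k^T)$ satisfies*

$$\|v_k\|\le R(s_k)\quad\text{and}\quad \ell_k(v_k)\ge\gamma\ell_k^c, \tag{2.1}$$

*where $\ell_k^c\triangleq\max\{\ell_k(-aA_k^Tc_k):a\ge0,\ as_k\le R(s_k)\}$.*

Since $\ell_k$ is concave, a factor $\omega$ that varies in a fixed compact subinterval of $(0,\infty)$, as in the implementation of [7], is covered by decreasing $\gamma$. For one constraint,

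$$\ell_k^c=\min\{|c_k|,\ \|A_k\|R(s_k)\}. \tag{2.2}$$

Given a symmetric matrix $W_k$, a linear solver returns a direction $d_k=u_k+v_k$ and a multiplier $\hat\lambda_k$, with residuals

$$\rho_k\triangleq g_k+W_kd_k+A_k^T\hat\lambda_k\quad\text{and}\quad r_k\triangleq A_ku_k. \tag{2.3}$$

The solve is *exact* if both vanish. Throughout, $W_k$ is the matrix in use after any Hessian modifications.

**Tangential component condition.** *Either*

$$\|u_k\|\le\psi\|v_k\|, \tag{2.4}$$

*or*

$$\tfrac12u_k^TW_ku_k\ge\theta\|u_k\|^2\quad\text{and}\quad(g_k+W_kv_k)^Tu_k+\tfrac12u_k^TW_ku_k\le\zeta\|v_k\|. \tag{2.5}$$

Since (2.5) implies $\theta\|u_k\|^2\le\|g_k+W_kv_k\|\|u_k\|+\zeta\|v_k\|$, in both cases we have

$$\|u_k\|\le\psi\|v_k\|+\|g_k+W_kv_k\|/\theta+\sqrt{\zeta\|v_k\|/\theta}. \tag{2.6}$$

Let $Q_k\triangleq\max\{\frac12u_k^TW_ku_k,\theta\|u_k\|^2\}$. The termination tests for the solver involve the inequalities

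$$\Delta m_k\triangleq-g_k^Td_k+\pi_k\ell_k(d_k)\ \ge\ Q_k+\tau\xi\pi_k\ell_k(v_k) \tag{2.7}$$

and

$$\|\rho_k\|\le\kappa\min\left\{\left\|\begin{bmatrix}g_k+A_k^T\lambda_k\\A_kv_k\end{bmatrix}\right\|,\left\|\begin{bmatrix}g_{k-1}+A_{k-1}^T\lambda_k\\A_{k-1}v_{k-1}\end{bmatrix}\right\|\right\}, \tag{2.8}$$

where $g_{-1}=g_0$, $A_{-1}=A_0$, and $v_{-1}=0$.

**Termination test 1.** *The tangential component condition and (2.8) hold, and (2.7) holds with $\pi_k=\pi_{k-1}$.*

**Termination test 2.** *We have $s_k\le\xi_b\|g_k+A_k^T\lambda_k\|$, and (2.8) holds after $d_k$, $u_k$, and $v_k$ are reset to zero.*

**Termination test 3.** *The tangential component condition holds, $\ell_k(d_k)\ge\xi\ell_k(v_k)>0$, and $\|\rho_k\|\le\beta\ell_k(v_k)$.*

**Algorithm TRINS** (iteration $k$).

1. Compute $v_k$ satisfying the normal step condition.
2. Compute $(d_k,\hat\lambda_k)$ passing a termination test. Tests 1 and 3 take precedence over test 2.
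3. Set $\pi_k=\pi_{k-1}$, unless test 3 holds and
$$\pi_{k-1}<\pi_k^{trial}\triangleq\frac{g_k^Td_k+Q_k}{(1-\tau)\ell_k(d_k)},$$
in which case set $\pi_k=\pi_k^{trial}+\delta_\pi$.
4. With $\phi(x;\pi)\triangleq f(x)+\pi\|c(x)\|$, find the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ such that
$$\phi(x_k+\alpha_kd_k;\pi_k)\le\phi(x_k;\pi_k)-\eta\alpha_k\Delta m_k. \tag{2.9}$$
5. Set $x_{k+1}=x_k+\alpha_kd_k$, and choose $\lambda_{k+1}$ so that $e_k\le\|g_k+A_k^T\hat\lambda_k\|$.

We call an iteration *primal* if it passes test 1 or 3, and *dual* otherwise. Every primal iteration satisfies (2.7). A dual iteration changes only the multipliers.

Our lower bounds use few of these ingredients. Fix constants $M\ge2\theta$, $\bar\alpha\ge1$, and $\bar\beta\ge0$.

**Composite-step sequence.** *We have $x_0=0$ and $x_{k+1}=x_k+\alpha_kd_k$, where $0\le\alpha_k\le\bar\alpha$, $d_k=u_k+v_k$, and $\|v_k\|\le R(s_k)$. For some symmetric $W_k$ with $\|W_k\|\le M$, the tangential component condition holds and*

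$$\|P_k(g_k+W_kd_k)\|\le\kappa\|P_kg_k\|+\bar\beta\|v_k\|. \tag{2.10}$$

The left-hand side of (2.10) is $\|P_k\rho_k\|$, so the inequality holds for exact solves. For bounded Jacobians and a suitable $\bar\beta$, it also follows from test 3, and from test 1 if $\lambda_k$ is a least-squares multiplier at $x_k$. It need not follow from test 1 for other multipliers.

We distinguish two ways of generating such sequences.

- A *local method* is a deterministic rule with the following property. Suppose that on some problem it generates $V_k\triangleq\operatorname{span}\{d_0,\dots,d_{k-1}\}$, where $V_0=\{0\}$. Then it generates the same $d_0,\dots,d_k$ on every problem that agrees with the first on an open set containing $V_k$. Such a method may use derivatives of any order at all points of $V_k$, so quasi-Newton updates and exact line searches are allowed.
- A *diagonal sequence* is one in which the normal step condition holds, the solves are exact, and each $W_k$ is diagonal with entries in $[2\theta,M]$. Then (2.5) and (2.10) hold automatically. There is no restriction on how $W_k$ and $\alpha_k\in[0,\bar\alpha]$ are selected.

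## 3. Complexity Analysis.

We work with the following uniform version of the assumptions in [7].

**Assumption 3.1.** *The problem belongs to the class $\mathcal P(L)$: on $\mathbb R^n$, the functions $f$, $c$, $g$, and $A$ are bounded in norm by $L$, and $g$ and $A$ are $L$-Lipschitz. Moreover, $\|W_k\|\le M$ for all $k$.*

No constant below depends on $n$ or $t$.

### 3.1. Lower Bounds.

Our main result is the following.

**Theorem 3.2.** *There is an absolute constant $L_0$ with the following property. For every radius rule and every choice of the constants in §2, there exist $\gamma_0,\varepsilon_0>0$ such that these statements hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) For every local method that generates composite-step sequences, there is a problem in $\mathcal P(L_0)$ on which*

$$|c_k|\ge1\quad\text{and}\quad s_k\ge\varepsilon/5\qquad\text{for all }k\le\gamma_0N(\varepsilon). \tag{3.1}$$

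*(b) There is one problem in $\mathcal P(L_0)$ on which every diagonal sequence satisfies (3.1) and*

$$\|P_kg_k\|^2\ge\gamma_0R(\varepsilon)\qquad\text{for all }k\le\gamma_0N(\varepsilon). \tag{3.2}$$

*The problems are $C^\infty$ and have one constraint and $O(N(\varepsilon))$ variables. They are feasible, and $A(x)\ne0$ at every feasible point.*

Since $R(\varepsilon)\to0$, no radius rule gives these methods an $O(\varepsilon^{-2})$ bound.

We begin the proof by showing that the objective cannot increase to first order once the squared projected gradient dominates the normal step.

**Lemma 3.3.** *There exist $b\in(0,1]$ and $C_0\ge1$ such that every step of a composite-step sequence with $\|g_k\|\le b$ and $\|v_k\|\le b$ satisfies $\|x_{k+1}-x_k\|\le1$. If, in addition, $P_kg_k\ne0$ and $\|P_kg_k\|^2\ge C_0\|v_k\|$, then $g_k^Td_k\le0$.*

*Proof.* The first claim follows from (2.6) for small $b$. For the second, drop the index $k$ and put

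$$\gamma_1=\frac{1-\kappa}{2M},\qquad \gamma_2=1+\zeta+\frac{M^2}{2\theta}.$$

Choose

$$C_0>\max\left\{1,\ \frac{2(M+\bar\beta)}{1-\kappa},\ \frac\psi{\gamma_1},\ \frac{2\gamma_2}{\theta\gamma_1^2}\right\}.$$

As $\|Pg\|\le1$, we have $\|v\|\le\|Pg\|/C_0$. By (2.10),

$$(1-\kappa)\|Pg\|\le M\|u\|+(M+\bar\beta)\|v\|,$$

and hence $\|u\|\ge\gamma_1\|Pg\|>\psi\|v\|$. Thus (2.5) holds. Using $\|g\|,\|v\|\le1$ and Young's inequality, we obtain

$$g^Td\le(1+\zeta)\|v\|+M\|u\|\|v\|-\theta\|u\|^2\le\gamma_2\|v\|-\tfrac\theta2\gamma_1^2\|Pg\|^2\le0.\qquad\square$$

Next we construct the function that tilts the null space. Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix an even $C^\infty$ function $\Phi'$ that equals $1$ on $[0,1]$, is nonincreasing on $[0,\infty)$, and vanishes on $[2,\infty)$. Let

$$\Phi(r)=\int_{-\infty}^r\Phi'(q)\,dq\quad\text{and}\quad\Gamma(r)=\int_0^r\Psi(2q)\Phi'(q)\,dq.$$

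For $w\in\mathbb R^m$, with the convention $w^0=1$, define

$$H(w)\triangleq\sum_{j=1}^m\Big[\Psi(-w^{j-1})\Phi(-w^j)-\Psi(w^{j-1})\Phi(w^j)-\Gamma(w^j)\Big]. \tag{3.3}$$

The first two terms have the form used in [5]. We add the third in order to bound the gradient from above along descent sequences, independently of $m$.

**Lemma 3.4.** *There is an absolute constant $K\ge1$ such that the following hold.*

*(i) $|H|\le Km$, $\|\nabla^2H\|\le K$, and $0\le-\partial_jH(w)\le K\Phi'(w^j)\le K$.*

*(ii) If $w^j\ge\frac12$, then $-\partial_jH(w)\ge\Phi'(w^j)$. If $w^j=0$ and $|w^{j-1}|\le\frac12$, then $\partial_jH(w)=0$.*

*(iii) If $w^m=0$, then $\|\nabla H(w)\|\ge1$.*

*(iv) If $j\ge1$ and $|w^i|<\frac14$ for all $i\ge j$, then the summands in (3.3) with index greater than $j$ vanish.*

*Proof.* Differentiation gives

$$\begin{aligned}-\partial_jH={}&\big[\Psi(-w^{j-1})+\Psi(w^{j-1})+\Psi(2w^j)\big]\Phi'(w^j)\\&+\Psi'(-w^j)\Phi(-w^{j+1})+\Psi'(w^j)\Phi(w^{j+1}),\end{aligned}$$

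where the second line is absent for $j=m$. All terms are nonnegative. The second line is bounded, and it vanishes unless $|w^j|\le1$, in which case $\Phi'(w^j)=1$. The summands of $H$ are bounded, and its Hessian is tridiagonal with bounded entries. These facts give (i) and (ii).

For (iii), let $j$ be the first index with $|w^j|<1$. Then $|w^{j-1}|\ge1$, so $-\partial_jH\ge\Phi'(w^j)=1$. Part (iv) holds because $\Psi$ and $\Gamma$ vanish on $(-\infty,\frac14]$. $\square$

Part (i) only gives $\|\nabla H\|\le K\sqrt m$. Much more is true along diagonally scaled gradient steps, however long they are.

**Lemma 3.5.** *Let $w_0=0$ and $w_{k+1}=w_k-\mu_kD_k\nabla H(w_k)$, where $\mu_k\ge0$ and $D_k$ is diagonal with entries in $[1,\chi]$. Then $w_k^j=0$ for $j>k$, and*

$$\|\nabla H(w_k)\|^2\le B^2\triangleq2K^2+32K^4\chi^2.$$

*Proof.* By Lemma 3.4(i), every component is nondecreasing in $k$. By Lemma 3.4(ii) and induction,

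$$w_i^{j-1}\le\tfrac12\quad\Longrightarrow\quad w_0^j=\dots=w_{i+1}^j=0. \tag{3.4}$$

This proves the first claim.

Fix $k$. By (3.4), the indices $j\geq1$ with $w_k^j>\frac12$ form a possibly empty set $\{1,\dots,J\}$, and $\partial_jH(w_k)=0$ for $j\ge J+2$. For $1\le j\le J$, let $k_j$ be the first iteration with $w_{k_j}^j>\frac12$. Put $S_i=\mu_0+\dots+\mu_{i-1}$.

If $j<J$, then $w_{k_j}^{j+1}=0$ by (3.4). Iteration $i$ increases a component by at most $K\chi\mu_i$, so $S_{k_{j+1}}-S_{k_j}\ge1/(2K\chi)$. Therefore

$$S_k-S_{k_j}\ge\frac{J-j}{2K\chi}.$$

Now let $j<J$. If $w_k^j\ge2$, then $\partial_jH(w_k)=0$. Otherwise, Lemma 3.4(ii) and the monotonicity of $\Phi'$ give

$$2\ge w_k^j-w_{k_j}^j\ge\sum_{i=k_j}^{k-1}\mu_i\Phi'(w_i^j)\ge(S_k-S_{k_j})\Phi'(w_k^j).$$

In either case, $|\partial_jH(w_k)|\le4K^2\chi/(J-j)$. The squares of these bounds sum to at most $32K^4\chi^2$. The indices $J$ and $J+1$ contribute at most $2K^2$. $\square$

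We can now define the hard problem. Take $b$ and $C_0$ from Lemma 3.3, and $B$ from Lemma 3.5 with $\chi=M/(2\theta)$. Choose $\Lambda\ge5$ and $a>0$ such that

$$\Lambda^2\ge\frac{B^2C_0}{\gamma\theta b},\qquad 2Ka\le1,\qquad R(6Ka)\le\frac{b^2}{2C_0}. \tag{3.5}$$

Fix three $C^\infty$ functions of one variable:

- $F$ has a compactly supported derivative, with $|F'|\le1$, $F'=1$ on $[-2,1]$, and $F'=-1$ on $[-5,-4]$.
- $G$ satisfies $G(0)=0$ and $1\le G'\le\Lambda$, with $G'=\Lambda$ on $[-2,-1]$ and $G'=1$ outside $(-3,0)$.
- $\Xi$ is nondecreasing, has a compactly supported derivative, and is the identity on $[-3,3]$.

The functions $F$ and $\Xi$ are independent of all parameters, and $\Xi$ serves only to make the constraint bounded. Given $\varepsilon$, set

$$\delta=\frac\varepsilon5,\qquad\nu^2=\frac{2C_0}{b^2}\,\delta^2R(\varepsilon),\qquad m=\left\lfloor\frac{a^2}{\nu^2}\right\rfloor. \tag{3.6}$$

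Choose $\varepsilon_0$ so small that, for $\varepsilon\le\varepsilon_0$,

$$m\ge2,\qquad\nu\le\delta,\qquad\Lambda\delta\le\min\{Ka,\tfrac1{10}\},\qquad\delta\sup|G''|\le1.$$

Then $m-1$ lies between two positive multiples of $N(\varepsilon)$.

Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$. For a matrix $U$ with orthonormal columns $U_1,\dots,U_m$, define

$$f(x)=bF(y),\qquad c(x)=2+h(z)-\Xi(\delta G(y)),\qquad h(z)=\nu^2H(U^Tz/\nu). \tag{3.7}$$

By Lemma 3.4(i),

$$|h|\le Ka^2\le\tfrac12,\qquad\|\nabla h\|\le Ka,\qquad\|\nabla^2h\|\le K.$$

Hence (3.7) lies in $\mathcal P(L_0)$ for an absolute constant $L_0$. Its feasible points are the solutions of $\delta G(y)=2+h(z)$. There is one for each $z$, and at each of them $\partial c/\partial y\le-\delta$.

The next lemma shows that the iterates cannot approach these points before the last link of the chain has been reached.

**Lemma 3.6.** *Consider a composite-step sequence for (3.7). If $y_k\in[-5,1]$ and $U_m^Tz_k=0$, then*

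$$c_k\ge1,\quad s_k\ge\delta G'(y_k)\ge\delta,\quad\|A_k\|R(s_k)\le1,\quad|y_{k+1}-y_k|\le1,$$

*and $y_{k+1}\in[-5,1]$.*

*Proof.* Since $|\delta G(y_k)|\le5\Lambda\delta\le\frac12$, we have $1\le c_k\le3$ and $A_k^T=(\nabla h_k,-\delta G'(y_k))$. Thus $\delta G'(y_k)\le\|A_k\|\le2Ka\le1$ and $s_k\le6Ka$. By (3.5),

$$\|v_k\|\le R(s_k)\le\frac{b^2}{2C_0}\le b. \tag{3.8}$$

Together with Lemma 3.3, this proves the displayed claims. We also have

$$\|P_kg_k\|^2=b^2F'(y_k)^2\,\frac{\|\nabla h_k\|^2}{\|\nabla h_k\|^2+\delta^2G'(y_k)^2}, \tag{3.9}$$

and $\|\nabla h_k\|\ge\nu$ by Lemma 3.4(iii).

If $y_k\in[-4,0]$, the last claim follows from $|y_{k+1}-y_k|\le1$. Otherwise $|F'(y_k)|=G'(y_k)=1$, and we consider two cases.

If $\|\nabla h_k\|\ge\delta$, then (3.8) and (3.9) give $\|P_kg_k\|^2\ge b^2/2\ge C_0\|v_k\|$.

If $\|\nabla h_k\|<\delta$, then $s_k\le3\sqrt2\,\delta\le\varepsilon$, and (3.6) and (3.9) give

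$$\|P_kg_k\|^2\ge\frac{b^2\nu^2}{2\delta^2}=C_0R(\varepsilon)\ge C_0\|v_k\|.$$

In both cases Lemma 3.3 yields $F'(y_k)(y_{k+1}-y_k)\le0$. Thus $y$ cannot increase from $[0,1]$ and cannot decrease from $[-5,-4]$. $\square$

We now combine these lemmas.

*Proof (Theorem 3.2).* It suffices to prove the bounds for $k\le m-1$ and then take $\gamma_0$ small enough.

(a) Let $n=2m+1$. Denote by $\mathcal Q_j$ the problem (3.7) with the sum (3.3) truncated after $j$ terms. It lies in $\mathcal P(L_0)$ and involves only $U_1,\dots,U_j$.

Choose any unit vector $U_1$. For $k=0,\dots,m-2$, run the method on $\mathcal Q_{k+1}$ to obtain $d_0,\dots,d_k$. Then choose a unit vector $U_{k+2}$ orthogonal to $U_1,\dots,U_{k+1}$ and to the $z$-parts of $d_0,\dots,d_k$. This imposes fewer than $2m$ linear conditions, so it is possible.

These runs are consistent. Inductively, both $U_{k+1}$ and $U_{k+2}$ are orthogonal to the $z$-parts of the vectors in $V_k$. By Lemma 3.4(iv), the problems $\mathcal Q_{k+1}$ and $\mathcal Q_{k+2}$ agree on an open set containing $V_k$, so the method generates the same $d_0,\dots,d_k$ on both.

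On $\mathcal Q_m$, which is (3.7), the column $U_m$ is therefore orthogonal to the $z$-parts of $d_0,\dots,d_{m-2}$. Hence $U_m^Tz_k=0$ for $k\le m-1$. Induction with Lemma 3.6, starting from $y_0=0$, gives (3.1).

(b) Let $n=m+1$ and $U=I$, and put $w_k=z_k/\nu$. We show by induction on $k\le m-1$ that $y_k\in[-2,1]$ and that $w_0,\dots,w_k$ is a sequence of the form in Lemma 3.5. If this holds at $k$, then $w_k^m=0$, Lemma 3.6 applies, and

$$\nu\le\|\nabla h_k\|\le B\nu. \tag{3.10}$$

Write $W_k=\operatorname{diag}(W^z,W^y)$ and

$$\delta_k=\delta G'(y_k),\qquad X_k=\nabla h_k^T(W^z)^{-1}\nabla h_k,\qquad\Delta_k=-A_kv_k.$$

Since $c_k>0$, we have $\Delta_k\ge\ell_k(v_k)>0$. With $g_k=(0,b)$, the equations $\rho_k=0$ and $r_k=0$ have the solution

$$\hat\lambda_k=\frac{W^y\Delta_k+b\delta_k}{W^yX_k+\delta_k^2}>0,\qquad d_k^z=-\hat\lambda_k(W^z)^{-1}\nabla h_k,\qquad d_k^y=\frac{\delta_k\Delta_k-bX_k}{W^yX_k+\delta_k^2}.$$

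Thus $w_{k+1}$ has the required form, with $\mu_k=\alpha_k\hat\lambda_k/M$ and $D_k=M(W^z)^{-1}$.

Lemma 3.6 gives $y_k-1\le y_{k+1}\le1$. It remains to show that $d_k^y\ge0$ when $y_k\in[-2,-1]$. In that interval, $s_k\ge\delta_k=\Lambda\delta\ge\varepsilon$. By (2.1), (2.2), and Lemma 3.6, we have $\Delta_k\ge\gamma\delta_kR(\varepsilon)$. Then (3.5), (3.6), and (3.10) give

$$\delta_k\Delta_k\ge\gamma\Lambda^2\delta^2R(\varepsilon)\ge\frac{bB^2\nu^2}{2\theta}\ge bX_k.$$

This completes the induction and proves (3.1). Finally, (3.9), (3.10), and $\nu\le\delta$ imply

$$\|P_kg_k\|^2\ge\frac{b^2\nu^2}{2\Lambda^2\delta^2}=\frac{C_0}{\Lambda^2}R(\varepsilon),$$

which gives (3.2). $\square$

Exact second derivatives do not help Algorithm TRINS on this problem class. We show this by prescribing derivatives at the iterates, a device familiar from [6].

**Corollary 3.7.** *Let $\theta\le\frac12$. There is an absolute constant $L_1\ge L_0$ such that, for all small $\varepsilon$, some $C^\infty$ problem in $\mathcal P(L_1)$ with one constraint has the following property. Algorithm TRINS, with Cauchy normal steps, exact solves, and $W_k$ equal to the Hessian of the Lagrangian, satisfies (3.1) and (3.2), and $W_k=I$ in these iterations.*

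*Proof.* Run $m$ iterations with $W_k=I$ on the problem of Theorem 3.2(b) with $M=1$. An exact step passes test 3 when $s_k>0$, so the run is a diagonal sequence. It visits finitely many iterates and trial points.

Around each distinct iterate $x_k$, take a ball of radius $r\le1$. Choose $r$ so that the balls are disjoint and contain no other visited point. Using a fixed smooth radial cutoff scaled to these balls, blend $f$ and $c$ into

$$f_k+g_k^T(x-x_k)+\tfrac12\|x-x_k\|^2\quad\text{and}\quad c_k+A_k(x-x_k),$$

respectively, so that they equal these polynomials near $x_k$.

On each ball, the differences between the functions and the polynomials are $O(r^2)$, with gradients $O(r)$ and Hessians $O(1)$. The first two derivatives of the cutoff are $O(1/r)$ and $O(1/r^2)$. All constants are absolute, so the new problem lies in some $\mathcal P(L_1)$.

Values and first derivatives at the visited points are unchanged. The Hessian of the Lagrangian at each iterate is now $I$ for every multiplier. The algorithm therefore generates the same iterates. $\square$

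The third derivatives in this corollary are not bounded uniformly in $\varepsilon$.

### 3.2. Matching Upper Bounds.

We return to Algorithm TRINS with inexact solves. To bound the dual residual we use one requirement that is not in [7].

**Penalty safeguard.** *Whenever $\pi_k>\pi_{k-1}$, we have*

$$|\hat\lambda_k^Tr_k|\le\beta\|v_k\|. \tag{3.11}$$

This costs one inner product to check. It holds for exact solves, and for any solver that keeps $u_k$ in the null space of $A_k$.

In this subsection, $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $L$, $M$, $R$, $\|\lambda_0\|$, and the parameters of the algorithm.

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, and that either $t=1$ or $R(s)=O(s)$ as $s\to0$. There is a constant $C_*$, depending only on the quantities just listed, such that the following hold for every $\varepsilon\in(0,1]$ and every run of Algorithm TRINS.*

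*(a) The number of primal iterations before the first $k$ with $s_k\le\varepsilon$ is $\lesssim N(\varepsilon)$.*

*(b) If the penalty safeguard holds, the number of primal iterations before the first $k$ with*

$$s_k\le\varepsilon\quad\text{and}\quad e_k^2\le C_*R(\varepsilon) \tag{3.12}$$

*is $\lesssim N(\varepsilon)$.*

*In both cases, each earlier block of consecutive dual iterations has length $\lesssim\log(2+N(\varepsilon))$.*

The hypotheses of the theorem are in force in the next three lemmas. The first collects estimates in the manner of [7, §3.2]. Let $q_k\triangleq\Delta m_k/\pi_k\ge0$.

**Lemma 3.9.** *The quantities $s_k$, $R(s_k)$, $\|u_k\|$, and $\sum_k\alpha_kq_k$ are $\lesssim1$. In a primal iteration,*

$$\ell_k(v_k)\gtrsim s_kR(s_k),\qquad q_k\gtrsim\|u_k\|^2/\pi_k+s_kR(s_k), \tag{3.13}$$

*and, if $d_k\ne0$, then $\alpha_k\gtrsim\min\{1,q_k/\|d_k\|^2\}$.*

*Proof.* We have $s_k\le L^2$, and (2.6) bounds $u_k$. Since $\pi_k$ is nondecreasing, (2.9) shows that the nonnegative quantity $(f_k+L)/\pi_{k-1}+\|c_k\|$ decreases by at least $\eta\alpha_kq_k$ in iteration $k$. This bounds the sum.

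The first inequality in (3.13) is trivial if $s_k=0$. If $s_k>0$ and $t=1$, it follows from (2.2), because $|c_k|$ and $\|A_k\|$ are both at least $s_k/L$.

If instead $R(s)=O(s)$, let $a_k=\min\{R(s_k)/s_k,L^{-2}\}\gtrsim R(s_k)/s_k$. Then

$$\|c_k-a_kA_kA_k^Tc_k\|^2\le\|c_k\|^2-a_ks_k^2,$$

so $\ell_k^c\ge a_ks_k^2/(2L)\gtrsim s_kR(s_k)$. The second inequality in (3.13) now follows from (2.7).

Finally, for $\alpha\in[0,1]$, convexity of the norm and Lipschitz continuity give

$$\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)-\alpha\Delta m_k+\tfrac L2(1+\pi_k)\alpha^2\|d_k\|^2.$$

As $1+\pi_k\lesssim\pi_k$, backtracking yields the bound on $\alpha_k$. $\square$

The next lemma replaces the assumption of a bounded penalty parameter. Under the safeguard, this parameter can be raised to a large value only at a point where both $s_k$ and $e_k$ are already small.

**Lemma 3.10.** *If $\pi_k>\pi_{k-1}$, then $\pi_k\lesssim1/s_k$. If (3.11) also holds, then $e_k^2\le C_1R(s_k)$ for a constant $C_1\lesssim1$.*

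*Proof.* Test 3 holds, so $s_k>0$ and $\ell_k(d_k)\gtrsim s_kR(s_k)$. Under (2.4), we have $g_k^Td_k+Q_k\lesssim\|v_k\|$ directly. Under (2.5),

$$g_k^Td_k+Q_k\le g_k^Tv_k-v_k^TW_ku_k+\zeta\|v_k\|\lesssim\|v_k\|.$$

Since $\|v_k\|\le R(s_k)$ and $s_k\lesssim1$, the first claim follows.

For the second, note that $\|\rho_k\|\le\beta L\|v_k\|$. We claim that $\|u_k\|^2\lesssim\|v_k\|$. This is clear under (2.4). Under (2.5), the inequality $\pi_k^{trial}>0$ means that $g_k^Td_k+\frac12u_k^TW_ku_k>0$. By (2.3),

$$g_k^Tu_k=\rho_k^Tu_k-u_k^TW_ku_k-v_k^TW_ku_k-\hat\lambda_k^Tr_k.$$

Combining these facts with (3.11), we find

$$\theta\|u_k\|^2\le\tfrac12u_k^TW_ku_k<g_k^Tv_k+\rho_k^Tu_k-v_k^TW_ku_k-\hat\lambda_k^Tr_k\lesssim\|v_k\|.$$

The result follows from $e_k\le\|\rho_k\|+M\|d_k\|$. $\square$

In the remaining iterations, the dual residual is controlled on average.

**Lemma 3.11.** *We have $e_k\lesssim1$ for all $k$, and, for every $\bar k$,*

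$$\sum_{k<\bar k}e_k^2\lesssim1+\sum_{k<\bar k}\big(\|u_k\|^2+\|v_k\|^2\big).$$

*Proof.* Let $e_{-1}=\|g_0+A_0^T\lambda_0\|$. Tests 1 and 2 give $\|\rho_k\|\le\kappa(e_{k-1}+L\|v_{k-1}\|)$, and test 3 gives $\|\rho_k\|\le\beta L\|v_k\|$. In every case,

$$e_k\le\kappa e_{k-1}+C\big(\|u_k\|+\|v_k\|+\|v_{k-1}\|\big)$$

with $C\lesssim1$. Since $\kappa<1$, the first claim follows by induction. The second follows by taking Euclidean norms over $k<\bar k$ and applying the triangle inequality. $\square$

*Proof (Theorem 3.8).* Suppose that no $k<\bar k$ meets the target. In case (b), we require for now only that $C_*\ge C_1$. The constants below do not depend on its value.

Every increase of $\pi_k$ with $k<\bar k$ has $s_k>\varepsilon$. In case (a) this is immediate. In case (b), Lemma 3.10 would otherwise give (3.12). Hence $\pi_k\lesssim1/\varepsilon$ for all $k<\bar k$.

Put $E_k=\|u_k\|^2+R(s_k)$. Call a primal iteration $k<\bar k$ *large* if $s_k>\varepsilon$ or $\|u_k\|^2>R(\varepsilon)$, and *small* otherwise. In a large iteration, $E_k\ge R(\varepsilon)$, and (3.13) gives $q_k\gtrsim\varepsilon E_k$. (When $s_k\le\varepsilon$, use $E_k\le2\|u_k\|^2$.) Since $\|d_k\|^2\lesssim E_k$, Lemma 3.9 yields $\alpha_k\gtrsim\varepsilon$, and therefore

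$$\sum_{k\text{ large}}E_k\lesssim\varepsilon^{-2}\sum_k\alpha_kq_k\lesssim\varepsilon^{-2}. \tag{3.14}$$

Thus there are $\lesssim N(\varepsilon)$ large iterations. This proves (a), where no iteration is small.

For (b), let $n_s$ be the number of small iterations. Each has $E_k\le2R(\varepsilon)$, and dual iterations have $u_k=v_k=0$. Lemma 3.11 and (3.14) give a constant $C_2\lesssim1$ such that

$$\sum_{k<\bar k}e_k^2\le C_2\big(\varepsilon^{-2}+n_sR(\varepsilon)\big).$$

On the other hand, each small iteration has $s_k\le\varepsilon$, and hence $e_k^2>C_*R(\varepsilon)$. With $C_*=\max\{C_1,2C_2\}$, we conclude that $n_s\le N(\varepsilon)$.

Finally, if iterations $k-1$ and $k$ are both dual, then $x_k=x_{k-1}$, so test 2 gives $e_k\le\kappa e_{k-1}$ and $s_k\le\xi_be_{k-1}$. Since $e_k\lesssim1$, a block of dual iterations reaches (3.12) within $\lesssim\log(2+N(\varepsilon))$ steps. $\square$

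The upper and lower bounds match.

**Corollary 3.12.** *Let $R(s)=\omega s^p$, where $p\ge1$, or where $p>0$ and only problems with one constraint are considered. Let $L\ge L_1$, $M\ge1\ge2\theta$, and $\lambda_0=0$. Consider all runs of Algorithm TRINS, in all dimensions, that satisfy Assumption 3.1 and the penalty safeguard. For $\varepsilon_P,\varepsilon_D\in(0,1]$, the largest number of primal iterations before the first $k$ with $s_k\le\varepsilon_P$ and $e_k\le\varepsilon_D$ is*

$$\Theta\big(\varepsilon_P^{-2-p}+\varepsilon_D^{-2-4/p}\big)\qquad\text{as }\min\{\varepsilon_P,\varepsilon_D\}\to0.$$

*The same is true if only exact solves are allowed.*

*Proof.* For the upper bound, apply Theorem 3.8(b) with

$$\varepsilon=\min\big\{\varepsilon_P,\ (\varepsilon_D^2/(C_*\omega))^{1/p}\big\}.$$

For the lower bound, apply Theorem 3.2(b) to the run with exact solves and $W_k=I$, with

$$\varepsilon=\min\big\{6\varepsilon_P,\ (2\varepsilon_D^2/(\gamma_0\omega))^{1/p}\big\}.$$

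One of the two tolerances is then violated for all $k\le\gamma_0N(\varepsilon)$. For both choices of $\varepsilon$, the quantity $N(\varepsilon)=\varepsilon^{-2-p}/\omega$ has the stated order. $\square$

The case $p=1$ is (1.2). For equal tolerances, the best power is $p=2$, which gives $\Theta(\varepsilon^{-4})$.

## 4. An Example with Inexact Steps.

Theorem 3.8(b) implies that $\inf_k(s_k+e_k)=0$ in every infinite safeguarded run, whether or not $\{\pi_k\}$ is bounded. We now show that the termination tests of [7] alone do not imply this. Dual residuals that fail to vanish are known for the Newton–Lagrange iteration [1]. Here the Hessian approximation is the identity, and the failure is caused by inexactness.

**Theorem 4.1.** *Let $R(s)=\omega s$ and $\theta\le\frac12$, and let the other parameters be arbitrary. There is a $C^2$ problem with $n=3$ and $t=2$, and an infinite run of Algorithm TRINS satisfying Assumption 3.1, such that*

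$$W_k=I,\qquad\rho_k=0,\qquad\|r_k\|=O(4^{-6k}),\qquad\|P_kg_k\|=1\quad\text{for all }k.$$

*Proof.* Write $x=(w,y,z)\in\mathbb R^3$ and $w_\pm=\max\{\pm w,0\}$. In this proof superscripts are powers. Define

$$f(x)=z-\frac{\zeta\omega}8w^4,\qquad c(x)=\begin{bmatrix}1+w_+^3+\frac\omega7w_-^7+w^3y\\ w^3y\end{bmatrix}.$$

Let $a_k=\frac43\,4^{-(k+k_0)}$ for a sufficiently large integer $k_0$, and start at $(-a_0,0,0)$. We show by induction that the run can have $x_k=(-a_k,0,z_k)$ and $d_k=(1,0,-1)$.

At such a point, with $a=a_k$,

$$c_k=\begin{bmatrix}1+\frac\omega7a^7\\0\end{bmatrix},\qquad g_k=\begin{bmatrix}\frac12\zeta\omega a^3\\0\\1\end{bmatrix},\qquad A_k=\begin{bmatrix}-\omega a^6&-a^3&0\\0&-a^3&0\end{bmatrix}.$$

The null space of $A_k$ is the $z$-axis, so $\|P_kg_k\|=1$. The vector $g_k+d_k$ lies in the range of $A_k^T$, so we can choose $\hat\lambda_k$ with $\rho_k=0$. We take $\lambda_{k+1}=\hat\lambda_k$.

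For small $a$, the Cauchy step is $v_k=-\omega A_k^Tc_k$. Direct computation gives $r_k=O(a^6)$ and

$$\|v_k\|=\omega a^3(1+o(1)),\qquad\ell_k(v_k)=\omega a^6(1+o(1)),\qquad\ell_k(d_k)=\omega a^6.$$

Moreover, $Q_k=\frac12\|u_k\|^2=1+O(a^6)$, while $g_k^Tv_k$ and $v_k^Tu_k$ are $O(a^6)$. Hence both $(g_k+v_k)^Tu_k+Q_k$ and $g_k^Td_k+Q_k$ equal $\frac12\zeta\omega a^3+O(a^6)$.

It follows that (2.5) and test 3 hold, and that

$$\pi_k^{trial}=\frac{\zeta}{2(1-\tau)}\,a^{-3}(1+o(1)).$$

Since $a_k$ is decreasing and $a_0$ is small, we have $\pi_k=\Theta(a^{-3})$ and $\Delta m_k=1+O(a^3)$.

Consider a trial steplength $\alpha\in[\frac32a,1]$. It gives $w=\alpha-a\ge\alpha/3$. The objective decreases by at most $(1+\zeta\omega/8)\alpha$, whereas $\pi_k\|c\|$ increases by at least

$$\pi_k\Big(\frac{\alpha^3}{27}-\frac{\omega a^7}7\Big)=\Omega(\alpha/a).$$

For small $a$, all these steplengths are rejected.

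The next trial value is $\alpha=\frac34a=4^{-(k+k_0)}$. It decreases $\|c\|$ and changes $f$ by $-\alpha+O(a^4)$, so it satisfies (2.9). The new value of $w$ is $-a/4=-a_{k+1}$, which completes the induction.

All iterates and trial points lie in a compact set. Multiplying $f$ and $c$ by a smooth compactly supported function that equals one near this set gives a problem in some $\mathcal P(L)$ with the same run. $\square$

In this run, $\hat\lambda_k^Tr_k=-(g_k+d_k)^Tu_k\to-1$. Thus (3.11) fails even though the residuals of the linear systems tend to zero geometrically. The example also shows that the hypothesis of a bounded penalty parameter in [7, Theorem 3.3] cannot simply be deleted, even if the conclusion is weakened to convergence along a subsequence.

## 5. Conclusion.

Tying the length of the normal step to $\|A^Tc\|$ gives global convergence without a rank assumption, but it allows the tangential step to cancel the progress of the normal step for a long time. Under Assumption 3.1, and with exact or safeguarded solves, the resulting complexity of Algorithm TRINS is $\Theta(\varepsilon_P^{-3}+\varepsilon_D^{-6})$ primal iterations. For diagonal sequences, its penalty function and backtracking rule are already optimal, up to a constant factor, among all ways of choosing bounded steplengths. An improvement must change the direction, as the separate tangential steplength in [12] does for the infeasibility measure.

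Our analysis leaves three questions open. We have proved the $\varepsilon_D^{-6}$ lower bound only for diagonal $W_k$, so a well-chosen nondiagonal approximation might do better. Our hard problems have about as many variables as the number of iterations they force, so the complexity in fixed dimension is not determined. Finally, we have not treated matrices $W_k$ that grow with the multipliers, as exact Hessians typically do near a point of rank deficiency.

## REFERENCES

[1] R. Andreani, J. M. Martínez, and L. T. Santos. Newton's method may fail to recognize proximity to optimal points in constrained optimization. *Mathematical Programming*, 160:547–555, 2016.

[2] A. S. Berahas, F. E. Curtis, M. J. O'Neill, and D. P. Robinson. A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians. arXiv:2106.13015, 2021.

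[3] A. S. Berahas, J. Shi, and B. Zhou. Optimistic noise-aware sequential quadratic programming for equality constrained optimization with rank-deficient Jacobians. arXiv:2503.06702, 2025.

[4] J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.

[7] F. E. Curtis, J. Nocedal, and A. Wächter. A matrix-free algorithm for equality constrained optimization problems with rank-deficient Jacobians. *SIAM Journal on Optimization*, 20(3):1224–1249, 2009.

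[8] F. E. Curtis, M. J. O'Neill, and D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799, 2021.

[9] F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari. Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity. arXiv:1709.03384, 2017.

[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[11] E. O. Omojokun. *Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints.* PhD thesis, University of Colorado at Boulder, 1989.

[12] M. J. O'Neill and A. Tang. Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351, 2026.

[13] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88(3), 2000.
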